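# $K$-user Interference Channels with Equal Cross Gains: Many-User Capacity and Secrecy Capacity for INR ≥ 4

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the real Gaussian $K$-user interference channel with cross gains 1, direct gain $b$, unit noise variance and power $P$. For every fixed $b$ and $P\ge4$, we prove that the sum capacity per user and the (weak) secrecy sum capacity per user both converge, as $K\to\infty$, to
$$\min\Big\{\tfrac14\log P,\ \min_{p,q\in\mathbb Z,\ q\ge1}\tfrac12\log\big(q^2+P(qb-p)^2\big)\Big\}.$$
The dips that lattice rates exhibit near rational gains therefore belong to the capacity itself, and the formula gives their exact limiting shape. The result extends to unequal, bounded direct gains. The same method shows that a network whose gains are nonzero integers of magnitude at most a fixed $L\ge2$ has at most $(2+o(1))K\log L/\log K$ degrees of freedom. Some such networks attain this bound, even with confidential messages.

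## I. INTRODUCTION

A crowd of interferers is hard to cancel, but it also hides each of its members from an eavesdropper. Lattice codes exploit both facts, since a receiver can decode the sum of the interfering codewords while learning little about any one of them. The basic test case is the symmetric Gaussian $K$-user interference channel, with direct gain $b$ and cross gains 1.

Without secrecy constraints, its sum capacity is known under very strong [1] and very weak [2] interference. It has $K/2$ degrees of freedom for irrational $b$ and fewer for rational $b$ [3]–[5]. Ordentlich, Erez and Nazer [6] used compute-and-forward to approximate the sum capacity outside an outage set of gains. Their rates dip near rational numbers, and they suggested that this reflects the capacity and not only their scheme. Nam [7] derived upper bounds that can be evaluated for large $K$, but these do not detect the arithmetic of $b$.

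With confidential messages, Xie and Ulukus [8] found the secure degrees of freedom for almost all channel matrices, a statement that does not cover symmetric ones. For the symmetric channel, He and Yener [9] gave achievable secrecy rates and degrees of freedom. They observed that, under very strong interference, the cost of secrecy per user vanishes as $K\to\infty$.

In this paper, we show that in this limit the channel can be solved exactly, for every $b$ and every $P\ge4$. The main step is a converse showing that each rational approximation $p/q$ of $b$ asymptotically limits the rate per user of any code to $\frac12\log(q^2+P(qb-p)^2)$. At high power, these bounds determine the answer for about 95% of the gains in a unit interval. A second converse covers the remaining gains, and a lattice input that does not depend on $b$ meets both.

The method also yields degrees of freedom. The upper bounds for rational gains in [3], [5] grow linearly in $K$. We show that for nonzero integer gains of bounded size, the degrees of freedom grow at most like $K/\log K$, and we find the best constant.

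Section II gives the model. Section III derives the achievable rates, and Section IV the matching upper bounds. Section V treats degrees of freedom, and Section VI concludes.

## II. SYSTEM MODEL

Let $K\ge3$ and $[K]=\{1,\dots,K\}$. Destination $i\in[K]$ receives
$$Y_i=b_iX_i+T_i+Z_i,\qquad T_i=\sum_{j\ne i}X_j, \tag{1}$$
where $b_i$ is real and $Z_i$ is white Gaussian noise of unit variance. The symmetric channel of [9] has $b_i=b$ for all $i$.

Source $i$ encodes an independent uniform message $W_i$, possibly with private randomness, subject to $\mathbb E\|X_i^N\|^2\le NP$ over $N$ channel uses. Thus $P$ is the interference-to-noise ratio (INR) of each cross link. As in [9], the secrecy constraint is
$$\tfrac1N I\big((W_j)_{j\ne i};Y_i^N\big)\to0\quad\text{for every } i. \tag{2}$$

Logarithms are to base 2. We write $C(x)=\frac12\log(1+x)$ and $S_A=\sum_{j\in A}X_j$. Define
$$\mu(b,P)=\min_{p,q\in\mathbb Z,\ q\ge1}\big\{q^2+P(qb-p)^2\big\},\qquad R^*(b,P)=\tfrac12\log\min\big\{\mu(b,P),\sqrt P\big\}. \tag{3}$$

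If $\hat U$ is an estimate of an integer random variable $U$ from an observation $O$, then
$$H(U|O)\le\tfrac12\log 2\pi e\big(\mathbb E(U-\hat U)^2+\tfrac1{12}\big). \tag{4}$$
This standard bound follows by adding a uniform variable on $[-\frac12,\frac12]$ to $U$ and using the maximum entropy property of the Gaussian.

## III. ACHIEVABLE SECRECY RATES

Throughout this section $P\ge1$. As in [6], each destination sees a two-user multiple-access channel whose inputs are its own signal and the total interference. Following Lim et al. [10], we classify competing input pairs by rank.

### A. Source Node

Let $\gamma>0$ be small and put $g=\frac12\log(2\pi e/\gamma^2)$. Choose a zero-mean integer random variable $U$ with finite support such that
$$\gamma^2\mathbb EU^2<P,\qquad H(U)\ge g+\tfrac12\log P-o_\gamma(1), \tag{5}$$
where $o_\gamma(1)\to0$ as $\gamma\to0$. Quantizing a truncated Gaussian with step $\gamma$ gives such a variable.

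Let $\ell$ be a large prime. Let $\Phi$ be a uniformly random $k\times N$ matrix over $\mathbb F_\ell$, where
$$\tfrac kN\log\ell\to\kappa:=g+\tfrac14\log P\qquad(N\to\infty).$$
Let $U_1^N,\dots,U_K^N$ have independent entries distributed as $U$, and set
$$X_j^N=\gamma U_j^N,\qquad Q=(\Phi,\Phi U_1^N,\dots,\Phi U_K^N).$$
Given $Q$, the inputs are independent and lie in cosets of a common lattice. We use $Q$ as a time-sharing variable.

### B. Destination Node

Fix a destination with direct gain $b$, and write $\mu=\mu(b,P)$. In one channel use it sees $Y=\gamma(bU+V)+Z$, where $V$ is a sum of $K-1$ independent copies of $U$.

The difference of two possible values of $(U^N,V^N)$ is an $N\times2$ integer matrix whose entries are bounded independently of $N$. For $\ell$ large enough, its rank modulo $\ell$ therefore equals its rank over $\mathbb Q$. The two values have the same image under $\Phi$ with probability $\ell^{-k}$ if the rank is one, and $\ell^{-2k}$ if it is two.

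In the rank-one case, they give the same vector $pU^N+qV^N$ for some coprime pair $(p,q)$ with $q\ge0$. This pair lies in a finite set $\mathcal F$ that does not depend on $N$.

The variable $Q$ determines $\Phi$, $\Phi U^N$ and $\Phi V^N$. Conditioning only on these and $Y^N$, and applying Jensen's inequality to the average over $\Phi$, gives
$$H(U^N,V^N|Y^N,Q)\le\mathbb E\log\Big(1+\sum_{(p,q)\in\mathcal F}\frac{\ell^{-k}}{\Pr(U^N,V^N|Y^N,pU^N+qV^N)}+\frac{\ell^{-2k}}{\Pr(U^N,V^N|Y^N)}\Big).$$
By the law of large numbers in $L^1$, the right side is at most $N\max\{0,h_1-\kappa,h_2-2\kappa\}+o(N)$, where
$$h_1=\max_{(p,q)\in\mathcal F}H(U,V|Y,pU+qV),\qquad h_2=H(U,V|Y).$$
Since $H(U^N|Q)\ge NH(U)-k\log\ell$, we obtain
$$\liminf_{N\to\infty}\tfrac1NI(X^N;Y^N|Q)\ge H(U)-\max\{\kappa,\ h_1,\ h_2-\kappa\}. \tag{6}$$

By (4), $H(V|U,Y)\le g+o_\gamma(1)$. This bounds the term $q=0$ of $h_1$, and it gives $h_2\le H(U)+g+o_\gamma(1)$.

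For $q\ge1$, the value of $pU+qV$ determines $U$ modulo $q$, and it determines $V$ once $U$ is known. Together with $Y$, it also reveals
$$qY-\gamma(pU+qV)=(qb-p)\gamma U+qZ.$$
Linear estimation of $\gamma U$ from this quantity has mean square error at most
$$\frac{Pq^2}{q^2+P(qb-p)^2}\le \frac{Pq^2}{\mu}.$$
Applying (4) to the integer $\lfloor U/q\rfloor$ yields, uniformly in $(p,q)$,
$$H(U,V|Y,pU+qV)\le\tfrac12\log2\pi e\Big(\frac P{\gamma^2\mu}+\frac1{12}\Big)=g+\tfrac12\log\frac P\mu+o_\gamma(1).$$

Substituting these bounds and (5) into (6), we find that for every $i$,
$$\liminf_{N\to\infty}\tfrac1NI(X_i^N;Y_i^N|Q)\ge R^*(b_i,P)-o_\gamma(1). \tag{7}$$

### C. Equivocation Rate

We now treat $N$ channel uses as one symbol and drop the superscript $N$. As in [9], the interferers share the cost of confusing each destination. The calculation is the usual one for multiple-access resolvability [11], [12].

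Fix $i$ and let $\tilde Y=T_i+Z_i$. For $A\subseteq[K]\setminus\{i\}$, the quantity $I((X_j)_{j\in A};\tilde Y|Q)$ depends only on $|A|$. Call it $f(|A|)$. Adding a user $l$ to $A$ increases it by $I(X_l;\tilde Y,(X_j)_{j\in A}|Q)$, which grows with $A$. Hence $f$ is convex. Since $f(0)=0$ and $f(K-1)\le NC((K-1)P)$,
$$f(a)\le aN\Delta,\qquad \Delta:=\frac{C((K-1)P)}{K-1}. \tag{8}$$

Draw an i.i.d. sequence $Q^n$. Given $Q^n$, draw independent memoryless codewords for each user, indexed by a message and a private uniform index. The private index has rate $R'$ per symbol, slightly above $N\Delta$.

Destination $j$ decodes reliably if its message rate plus $R'$ is below $I(X_j;Y_j|Q)$. A user for which this leaves no positive message rate sends only its private index, and its destination need not decode.

Let $\mathcal C$ denote the codebooks together with $Q^n$. Let $\imath_A$ be the information density, given $Q^n$, between $\tilde Y^n$ and the transmitted codewords of the users in $A$. Then
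$$I\big((W_j)_{j\ne i};Y_i^n|\mathcal C\big)\le\mathbb E\log\frac{p(\tilde Y^n|(W_j)_{j\ne i},\mathcal C)}{p(\tilde Y^n|Q^n)}\le\mathbb E\log\sum_A2^{\imath_A-n|A|R'}. \tag{9}$$
For the last step, expand the numerator over tuples of private indices. Group the tuples by the set $A$ on which they agree with the true indices. Then apply Jensen's inequality to the codewords that were not sent.

Each $\imath_A$ is an i.i.d. sum with mean $nf(|A|)\le n|A|R'$. The right side of (9) is therefore at most
$$K+\sum_A\mathbb E\big[\imath_A-n|A|R'\big]^+=o(n).$$
The average power of each codebook converges in probability to a value below $P$. By Markov's inequality, some choice of $\mathcal C$ meets the power, reliability and secrecy requirements of all users. Together with (7), this proves the following.

*Theorem 1:* Let $P\ge1$ and let $b_1,\dots,b_K$ be real. The rates $R^*(b_i,P)$ are simultaneously achievable without secrecy constraints. The rates $[R^*(b_i,P)-\Delta]^+$ are simultaneously achievable under (2).

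*Remark 1:* The argument of this subsection also applies with $N=1$, constant $Q$, and i.i.d. finitely supported inputs of power below $P$. It then gives the secrecy rates $[I(X_i;Y_i)-\Delta]^+$.

## IV. UPPER BOUNDS AND THE MANY-USER CAPACITY

In the upper bounds, $X_1,\dots,X_K$ are arbitrary independent vectors in $\mathbb R^N$ with $\mathbb E\|X_i\|^2\le NP$. All entropies and mutual informations are divided by $N$. The symbols $Z,Z'$ denote independent standard Gaussian vectors, and a prime on any other vector denotes a fresh independent copy. By Fano's inequality, it suffices to bound $\rho_i=I(X_i;Y_i)$.

### A. Preliminaries

We use two standard inequalities. If $O_1,\dots,O_a$ are conditionally independent given $X$, then
$$I(X;O_1,\dots,O_a)\le\sum_lI(X;O_l). \tag{10}$$
Since the inputs are independent,
$$\sum_{j\in A}I(X_j;S_A+\sigma Z)\le C(|A|P/\sigma^2). \tag{11}$$

For independent $U$ and $V$, define
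$$F(V)=I(V;V+Z),\qquad J(U|V)=I(U;U+V+Z)=F(U+V)-F(V).$$
Removing an independent summand from $V$ cannot decrease $J(U|V)$. Hence, for independent arguments,
$$J(U+V|T)\le J(U|T)+J(V|T), \tag{12}$$
$$J(U|T)\le J(U|V)+J(V|T). \tag{13}$$
Both follow from the identity $J(U+V|T)=J(V|T)+J(U|V+T)$, whose left side is at least $J(U|T)$. See [13] for this calculus of entropies of sums.

### B. Integer Gains

We first show that a large crowd masks integer multiples of a typical member's signal. Fix a set $A$ of $M$ users, an integer $a\ge1$, and $\sigma>0$. For $i\in A$ and integer $c$, put
$$\eta_i(c)=I(X_i;cX_i+S_{A\setminus i}+\sigma Z),\qquad \Gamma=C(MP/\sigma^2).$$

*1) Nonnegative coefficients:* Let $k=\lceil M/a\rceil$, so that $a(k-1)\le M-1$. Choose uniformly at random $a$ disjoint subsets $B_1,\dots,B_a$ of $A\setminus i$, each of size $k-1$. Split $\sigma Z$ into $a$ independent parts $G_l$ of variance $\sigma^2/a$, and let
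$$O_l=X_i+S_{B_l}+G_l.$$
For $0\le c\le a$, the observation in $\eta_i(c)$ is $O_1+\dots+O_c$ plus independent noise. By (10), $\eta_i(c)\le\sum_{l=1}^aI(X_i;O_l)$.

When $i$ is uniform on $A$, it is also uniform within the random set $B_l\cup\{i\}$. Thus (11) gives
$$\frac1M\sum_{i\in A}\max_{0\le c\le a}\eta_i(c)\le\frac akC(kaP/\sigma^2)\le\frac{a^2}M\Gamma. \tag{14}$$
The last step uses $ka\ge M$ and the fact that $C(x)/x$ decreases.

*2) Negative coefficients:* Suppose $a\le\sqrt M$, and now let $k=\lceil a\sqrt M\rceil\le M$. Choose a uniformly random $(k-1)$-subset $B$ of $A\setminus i$, and put
$$U=S_{A\setminus i}+\sigma Z,\qquad V=S_B'+\sigma\sqrt{k/M}\,Z'.$$
We use the entropic Ruzsa triangle inequality [13]:
$$h(U-cX_i)+h(V)\le h(U-cX_i,V+cX_i)=h(U+V,V+cX_i)\le h(U+V)+h(V+cX_i).$$
It says that
$$\eta_i(-c)\le I(V;U+V)+I(X_i;cX_i+V). \tag{15}$$

Maximize over $0\le c\le a$ and average over $i$ and $B$. By (14), applied to $B\cup\{i\}$, the second term contributes at most $a^2\Gamma/k$.

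By a rescaled form of (12), the first term is at most
$$\sum_{j\in B}I(X_j';X_j'+U)+C(k/M).$$
Removing $X_j$ from $U$ shows that $I(X_j';X_j'+U)\le I(X_j;U)$. Each $j$ belongs to $B$ with probability at most $k/M$. By (11), the first term therefore contributes at most $(k/M)(\Gamma+1)$.

Now $a^2/k\le a/\sqrt M$ and $k/M\le2a/\sqrt M$. Adding (14), the total over both signs is at most $4a(1+\Gamma)/\sqrt M$.

If $a>\sqrt M$, the same bound follows directly from $\eta_i(c)\le C(a^2P/\sigma^2)\le\Gamma+\log(a/\sqrt M)$. We have proved:

*Lemma 1:* Inequality (14) holds, and
$$\frac1M\sum_{i\in A}\max_{|c|\le a}\eta_i(c)\le\frac{4a}{\sqrt M}\big(1+C(MP/\sigma^2)\big). \tag{16}$$

### C. Gains Near a Rational Number

Fix a user $i$ and integers $q\ge1$ and $p$. Write $X=X_i$, $b=b_i$ and $\epsilon=qb-p$.

If all inputs lay in a lattice, multiplying $Y_i$ by $q$ and reducing modulo the lattice would leave only $\epsilon X+qZ$. An arbitrary code has no lattice. We use instead an auxiliary signal written in base $q$, whose digits are sums of codewords. Its power allows it about $\log q$ bits per digit, and we show that each digit must carry nearly $\rho_i-C(\epsilon^2P/q^2)$ bits.

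Fix integers $r\ge1$ and $1\le m\le K$, and an $(m-1)$-subset $B$ of $[K]\setminus i$. Let $D_0,\dots,D_{r-1}$ be fresh independent copies of $S_B$. Define
$$V_0=0,\qquad V_{t+1}=qV_t+D_t,\qquad \eta=I\big(X;pX+S_B+Z'/\sqrt m\big).$$
By (13),
$$\rho_i=J(bX|T_i)\le F(bX+V_t)-F(V_t)+J(V_t|T_i). \tag{17}$$

Next consider
$$\begin{aligned}O&=q(bX+V_t+Z)+D_t+Z'/\sqrt m\\&=\big(pX+D_t+Z'/\sqrt m\big)+(\epsilon X+qZ)+qV_t.\end{aligned}$$
The first expression gives $h(O)\ge h(bX+V_t+Z)+\log q$. The second, with (10), gives
$$I(X;O)\le\eta+C(\epsilon^2P/q^2).$$
Given $X$, the vector $O$ is a translate of $V_{t+1}$ plus Gaussian noise of variance $q^2+1/m\ge1$. Hence
$$h(O|X)\le F(V_{t+1})+h(Z)+\tfrac12\log(q^2+1/m).$$
Combining these three inequalities,
$$F(bX+V_t)\le F(V_{t+1})+C(\epsilon^2P/q^2)+C(1/m)+\eta. \tag{18}$$

Substitute (18) into (17) and average over $t=0,\dots,r-1$. The terms $F(V_t)$ telescope. The average variance of a coordinate of $V_r$ is at most $mrq^{2r}P$, so
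$$F(V_r)\le r\log q+C(mrP).$$
Since $\log q+C(\epsilon^2P/q^2)=\frac12\log(q^2+P\epsilon^2)$, we get
$$\rho_i\le\tfrac12\log(q^2+P\epsilon^2)+\frac{C(mrP)}r+C(1/m)+\eta+\frac1r\sum_{t<r}J(V_t|T_i). \tag{19}$$

It remains to average the last two terms over a uniformly random $B$. By (12), and by removing $X_j$ from $T_i$,
$$J(V_t|T_i)\le\sum_{s<t}\sum_{j\in B}I\big(X_j;q^sX_j+S_{[K]\setminus\{i,j\}}+Z\big).$$
Each $j\ne i$ lies in $B$ with probability at most $m/K$. By (14) with $A=[K]\setminus i$, the mean of the right side is at most $mrq^{2r}C(KP)/K$.

The mean of $\eta$ over both $i$ and $B$ is bounded by (16) with $A=B\cup\{i\}$ and $\sigma^2=1/m$. The maximum in (16) allows $p$ to depend on $i$. This yields:

*Lemma 2:* Let $r\ge1$ and $1\le m\le K$ be integers, and let $\bar p,\bar q\ge1$. Assign to each user integers $p_i,q_i$ with $|p_i|\le\bar p$ and $1\le q_i\le\bar q$. Then
$$\rho_i\le\tfrac12\log\big(q_i^2+P(q_ib_i-p_i)^2\big)+e_i,$$
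where $e_i\ge0$ and
$$\frac1K\sum_ie_i\le\frac{C(mrP)}r+C(1/m)+\frac{4\bar p}{\sqrt m}\big(1+C(m^2P)\big)+\frac{mr\bar q^{2r}}KC(KP). \tag{20}$$

### D. Gains Away from the Integers

Suppose $|b_j|\le\bar b$ for all $j$, and define
$$\zeta_j=\max_{c\in\mathbb Z,\ |c|\le\bar b+1}I\big(X_j;cX_j+T_j+Z/\sqrt K\big).$$
Again fix $i$ and write $X=X_i$, $b=b_i$. Let $\beta=b-\lfloor b\rfloor$, and assume
$$s:=\beta(1-\beta)P\ge1. \tag{21}$$

Put $t=1-1/K$ and define $\nu>0$ by $1/\nu=1/t-1/s$. Let $G_s,G_t,G_\nu$ be independent white Gaussian vectors with the indicated variances. Let $\tilde T=T_i+Z/\sqrt K$, so that $\rho_i=I(X;bX+G_t+\tilde T)$. Define
$$U_0=\beta X+G_s,\qquad U_1=U_0-X,\qquad U_2=U_1-G_\nu,$$
$$E_0=\lfloor b\rfloor X+\tilde T,\qquad E_1=E_0+X,\qquad O=U_0+E_0=U_1+E_1.$$
Both $I(X;E_0)$ and $I(X;E_1)$ are at most $\zeta_i$.

The pair $(U_0,U_2)$ is equivalent to $(\beta X+G_s,\,X+G_\nu)$. Its combined precision is $\beta^2/s+1/\nu$, which is at least $\beta^2/t$. By (10),
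$$\begin{aligned}\rho_i&\le I(X;\beta X+G_t)+\zeta_i\le I(X;U_0,U_2)+\zeta_i\\&=I(X;U_0)+h(U_2|U_0)-h(G_\nu)+\zeta_i.\end{aligned} \tag{22}$$

Given $X$, the vector $E_0$ is independent of $(U_0,U_2)$. Hence $I(U_2;O)\le I(U_2;U_0,E_0)\le I(U_2;U_0)+\zeta_i$, and so
$$\begin{aligned}h(U_2|U_0)&\le h(U_2|O)+\zeta_i\\&=I(X;U_2,O)+h(U_2,O|X)-h(O)+\zeta_i.\end{aligned} \tag{23}$$

We bound the three terms in turn.

- The pair $(U_2,O)$ is a function of $(U_1,E_1,G_\nu)$, so $I(X;U_2,O)\le I(X;U_1)+\zeta_i$.
- The conditional variance of $G_s$ given $G_s-G_\nu$ is $t$, so $h(U_2,O|X)=h(G_s-G_\nu)+h(G_t+\tilde T)$.
- Since $s\ge t$, we have $h(O)\ge h(bX+G_t+\tilde T)=\rho_i+h(G_t+\tilde T)$.

Also $h(G_s-G_\nu)-h(G_\nu)=\frac12\log(s/t)$. Thus (22) and (23) give
$$2\rho_i\le I(X;U_0)+I(X;U_1)+\tfrac12\log(s/t)+3\zeta_i.$$
The Gaussian capacity bound gives $I(X;U_0)\le\frac12\log\frac1{1-\beta}$ and $I(X;U_1)\le\frac12\log\frac1\beta$. Therefore, under (21),
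$$\rho_i\le\tfrac14\log P+\tfrac14\log\frac K{K-1}+\tfrac32\zeta_i. \tag{24}$$
By (16), the average of $\zeta_j$ over all users is $O(\log K/\sqrt K)$ for fixed $P$ and $\bar b$.

### E. $K\to\infty$

Let $P\ge4$. We first check that the two bounds cover every user. If (21) fails, then $\theta=\min\{\beta,1-\beta\}$ satisfies
$$\theta^2P\le\frac{\theta}{1-\theta}\le1.$$
Taking $q=1$ in (3) gives $\mu(b_i,P)\le2\le\sqrt P$. Hence (24) applies to every user with $\mu(b_i,P)>\sqrt P$.

For a user with $\mu(b_i,P)\le\sqrt P$, take the minimizing pair in (3). It satisfies $q_i\le P^{1/4}$ and $|p_i|\le\bar bP^{1/4}+1$. Assign $(p_i,q_i)=(0,1)$ to the other users. For large $K$, apply Lemma 2 with
$$m=\lceil\log^3K\rceil,\qquad r=\lfloor\log K/\log P\rfloor.$$
Then $\bar q^{2r}\le\sqrt K$, and the right side of (20) is $O(\log\log K/\log K)$. With Theorem 1, we arrive at the main result.

*Theorem 2:* Fix $P\ge4$ and $\bar b<\infty$. Uniformly over direct gains with $|b_i|\le\bar b$, every achievable rate tuple of the channel (1) satisfies
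$$\frac1K\sum_{i=1}^K\big[R_i-R^*(b_i,P)\big]^+=O\Big(\frac{\log\log K}{\log K}\Big).$$
The sum capacity and the secrecy sum capacity are both $\sum_iR^*(b_i,P)+o(K)$. In particular, for the symmetric channel with any real $b$, both capacities divided by $K$ converge to
$$\min\Big\{\tfrac14\log P,\ \min_{p,q\in\mathbb Z,\ q\ge1}\tfrac12\log\big(q^2+P(qb-p)^2\big)\Big\}. \tag{25}$$

*Remark 2:* The limit is even and 1-periodic in $b$. At a reduced fraction $b=p/q$, it equals $\log q$ for all $P\ge\max\{4,q^4\}$, so further power is useless. At $P=10^4$, the gains $b=0.5$, $0.51$ and $0.55$ give $1$, $1.5$ and about $3.32$ bits per user.

*Remark 3:* The condition $\mu(b,P)<\sqrt P$ says that the point $(b,P^{-1/2})$ lies inside a Ford circle. This is the circle of radius $1/(2q^2)$ tangent to the axis at the reduced fraction $p/q$. These circles have disjoint interiors. The fraction of gains in a unit interval that lie in a dip is thus
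$$\sum_{q<P^{1/4}}\frac{\varphi(q)}q\cdot\frac{2\sqrt{\sqrt P-q^2}}{\sqrt P}\ \longrightarrow\ \frac3\pi\qquad(P\to\infty),$$
where $\varphi$ is Euler's function.

*Remark 4:* As $K\to\infty$, the very strong interference condition in [9, (24)] becomes $1+b^2P\le\sqrt P$. This is the single circle at $0/1$, where (25) reduces to the rate $C(b^2P)$ of [9, Remark 3].

*Remark 5:* For $1\le P<4$, Theorem 1 and Lemma 2 still give the limit (25) whenever $\mu(b,P)\le\sqrt P$. To see this, let $K$, then $r$, then $m$ tend to infinity in (20).

## V. DEGREES OF FREEDOM

We now let $P\to\infty$ first. Let $d_K$ and $d_K^s$ be the upper limits of the sum capacity and the secrecy sum capacity divided by $\frac12\log P$.

### A. Symmetric Channel

Let $b=p/q$ in lowest terms, with $q\ge2$. Lemma 2 gives
$$\frac{d_K}K\le\frac1r+\frac{4|p|}{\sqrt m}+\frac{mrq^{2r}}K. \tag{26}$$
Take $m=\lceil\log^4K\rceil$ and $r=\lfloor(\log K-7\log\log K)/(2\log q)\rfloor$. The right side is then $(2+o(1))\log q/\log K$.

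For the lower bound we use layered inputs, in the spirit of [3], [9], [14]. Put
$$\lambda=\log K,\qquad\Theta=\big\lceil\lambda q(|p|+q)\sqrt K\big\rceil,\qquad M=\Big\lfloor\frac{\log P}{2\log\Theta}\Big\rfloor.$$
Let $X_j=\sum_{l=0}^{M-1}\Theta^lu_{j,l}$, with independent digits uniform on $\{0,\dots,q-1\}$. Then $X_j^2<P$, and $qY_i=\Sigma+qZ_i$, where
$$\Sigma=\sum_{l=0}^{M-1}\Theta^ly_l,\qquad y_l=pu_{i,l}+q\sum_{j\ne i}u_{j,l}.$$

Define the carry $c_l=\lfloor(y_l-\mathbb Ey_l)/\Theta+\frac12\rfloor$. The standard deviation of $y_l$ is at most $\Theta/(\lambda\sqrt{12})$, and $|c_l|\le2|y_l-\mathbb Ey_l|/\Theta$. Hence $\mathbb E|c_l|\le1/\lambda$. Let $\xi_K$ be the largest entropy of an integer variable obeying this constraint. Then $H(c_l)\le\xi_K$, and $\xi_K\to0$.

Given $\Sigma$ and the carries, we can recover $y_0,y_1,\dots$ successively. At each step, $\Sigma$ gives $y_l$ modulo $\Theta$, and $c_l$ confines $y_l$ to a half-open interval of length $\Theta$. Reducing $y_l$ modulo $q$ then gives $u_{i,l}$.

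By (4), $H(\Sigma|Y_i)$ is bounded independently of $P$. Therefore $I(X_i;Y_i)\ge M(\log q-\xi_K)-O(1)$, and Remark 1 gives
$$d_K\ge d_K^s\ge K\,\frac{\log q-\xi_K}{\log\Theta}-\frac K{K-1}. \tag{27}$$
This matches (26). For integer $b$, Lemma 1 applies directly with $A=[K]$ and $\sigma=1$. We conclude:

*Theorem 3:* Consider the symmetric channel. For a fixed reduced fraction $b=p/q$ with $q\ge2$, both $d_K$ and $d_K^s$ equal
$$(2+o(1))\frac{K\log q}{\log K}\qquad(K\to\infty).$$
For every $K$, we have $d_K\le b^2$ if $b$ is a positive integer, and $d_K\le4|b|\sqrt K$ if $b$ is a negative integer.

### B. Arbitrary Integer Gains

Finally we drop the equality of the cross gains. Let
$$Y_i=h_{ii}X_i+T_i+Z_i,\qquad T_i=\sum_{j\ne i}h_{ij}X_j,$$
where the $h_{ij}$ are integers with $1\le|h_{ij}|\le L$, and $L\ge2$ is an integer. We use the notation of Section IV.

We select the digits of the auxiliary signal by a randomized form of the Erdős–Szekeres procedure [15]. Fix $r\ge1$ and let $A_r=[K]$. For $t=r,\dots,1$, choose $i_t$ uniformly from $A_t$, and continue as follows.

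- If $|A_t|\ge2$, partition $A_t\setminus i_t$ by the value of $h_{i_tj}$. Choose a class $A_{t-1}$ with probability proportional to its size, and let $a_t$ be its common gain.
- If $|A_t|=1$, put $A_{t-1}=A_t$ and $a_t=1$.

By induction on $t-s$, each $i_s$ with $s\le t$ is uniform on $A_t$, given the choices that produced $A_t$.

Suppose $|A_t|=M\ge2$, and the classes have sizes $M_1,\dots,M_{2L}$, some possibly zero. By concavity, the conditional mean of $1/(|A_{t-1}|+1)$ is
$$\frac1{M-1}\sum_l\frac{M_l}{M_l+1}\le\frac{2L}{M-1+2L}\le\frac{2L}{M+1}.$$
The last bound also holds when $M=1$. Iterating, and using $2L\le L^2$ and Jensen's inequality, we get
$$\mathbb E|A_t|^{-1/2}\le\sqrt2\,L^{r-t}/\sqrt K. \tag{28}$$

For each outcome of the selection, let $V_0=0$ and $V_t=h_{i_ti_t}X_{i_t}'+a_tV_{t-1}$. Since $|a_t|\ge1$, we have $F(a_tV_{t-1})\ge F(V_{t-1})$. Then (13) gives
$$\rho_{i_t}\le F(V_t)-F(V_{t-1})+J(a_tV_{t-1}|T_{i_t}). \tag{29}$$

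Here $V_{t-1}=\sum_{s=1}^{t-1}c_sX_{i_s}'$ with integers $|c_s|\le L^{t-s}$. The interference $T_{i_t}$ contains $a_tS_{A_{t-1}\setminus i_s}$ as an independent summand. Using (12), removing the other summands and dividing by $a_t$, we obtain
$$J(a_tV_{t-1}|T_{i_t})\le\sum_{s=1}^{t-1}\max_{|c|\le L^{t-s}}I\big(X_{i_s};cX_{i_s}+S_{A_{t-1}\setminus i_s}+Z/L\big).$$
We have $\sum_{s=1}^{t-1}L^{t-s}\le2L^{t-1}$. By (16) and (28), the mean of the right side is at most $12L^r(1+C(KL^2P))/\sqrt K$.

Each $i_t$ is uniform on $[K]$, and $F(V_r)\le C(2L^{2r}P)$. Averaging (29) over $t$ and over the selection yields
$$\frac1K\sum_i\rho_i\le\frac{C(2L^{2r}P)}r+\frac{12L^r}{\sqrt K}\big(1+C(KL^2P)\big). \tag{30}$$

When $\log L=o(\log K)$, choose $r=\lfloor(\frac12\log K-2\log\log K)/\log L\rfloor$. For a matching example, take direct gains 1 and cross gains $L$. After rescaling the inputs, this is the symmetric channel with $b=1/L$, and (27) applies with $\log\Theta=(\frac12+o(1))\log K$. This proves our last result.

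*Theorem 4:* Let $L\ge2$ be an integer. Every $K$-user Gaussian interference channel whose gains are all nonzero integers of magnitude at most $L$ satisfies
$$d_K\le\frac Kr+12L^r\sqrt K\qquad\text{for every integer } r\ge1.$$
If $\log L=o(\log K)$, the maxima of $d_K$ and of $d_K^s$ over these channels both equal $(2+o(1))K\log L/\log K$.

*Remark 6:* Taking $r=\lceil2/\delta\rceil$ shows that $d_K\ge\delta K$ requires $L^r\ge\delta\sqrt K/24$. A fully connected integer network can therefore have degrees of freedom linear in $K$ only if its largest gain has $\Omega(\log K)$ bits. By (27), that order also suffices for suitable gains.

## VI. CONCLUSION

For equal cross gains, bounded direct gains and fixed $P\ge4$, we have determined the capacity and the secrecy capacity per user in the limit of many users. They coincide, lattice inputs attain them, and they are governed by rational approximation of the direct gains. For nonzero integer gains of magnitude at most a fixed $L\ge2$, the best possible degrees of freedom are $(2+o(1))K\log L/\log K$. These results do not give the capacity at fixed $K$, nor the many-user limit for $P<4$ beyond the cases in Remark 5.
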